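\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact recovery in the double sparse model:\\ a short proof of sufficiency and necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Li, Zhang and Yin determined, up to constants, the element-wise and group-wise signal strengths that permit exact support recovery in the double sparse linear model. This paper gives a short, self-contained proof of both directions. For sufficiency, a single discrepancy between supports accounts for elements and groups together. One induction then covers both stages of their thresholding algorithm, and contraction follows because the selection errors of a step are a fraction of the estimation error \emph{after} that step. For necessity, both lower bounds follow from one lemma, proved by H\"older's inequality. The algorithm and its thresholds are unchanged, and several constants improve. We also correct the order of the restricted isometry condition in a range of tuning parameters that the original proof does not treat.
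\end{abstract}

\section{Introduction}
Suppose that we observe
\[
Y=X\beta^*+\sigma\xi\in\mathbb R^n,
\]
where $X\in\mathbb R^{n\times p}$ is fixed with columns of norm $\sqrt n$, and $\mathbf E e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^n$. The $p=md$ coordinates form $m$ groups of size $d$. The vector $\beta^*$ lies in the class $\Theta(s,s_0)$ of vectors with at most $s$ nonzero groups and at most $ss_0$ nonzero entries. Here $s\le m$ and $s_0\le d$ are positive integers, and $n,p\ge2$. Put
\[
k=ss_0,\qquad \tau=\frac{\sigma}{\sqrt n},\qquad
L=\frac{\log(em)}{s_0}+\log(esd),\qquad
\Delta=\frac{\log(em/s)}{s_0}+\log\frac{ed}{s_0}.
\]
The main result of Liu, Li, Zhang and Yin \cite{LLZY} locates the boundary for exact support recovery at entries of order $\tau\sqrt L$ and group norms of order $\tau\sqrt{s_0L}$. Above these levels, two-stage double sparse iterative hard thresholding (DSIHT) recovers the support and attains the oracle error rate (their Proposition 2.1 and Theorem 2). Below either level, the minimax Hamming risk is large (their Theorems 5 and 6). We reprove these four statements from first principles.

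\subsection{Related work}
\paragraph{Double sparse model.}
Minimax estimation over $\Theta(s,s_0)$ was studied by Cai, Zhang and Zhou \cite{CZZ}. Ndaoud \cite{N} analyzed hard thresholding with geometrically decreasing thresholds. His induction bounds the error by a multiple of the threshold and rules out large supports by contradiction. Zhang, Li, Liu and Yin \cite{ZLLY} introduced the double sparse operator and extended this induction to it. Our Step 1 is a version of their argument, and Lemma \ref{lem:op}(c) merges their two constructions of a set of false discoveries. The idea of comparing the iterates with the oracle estimator is taken from \cite{LLZY}; see also \cite{HTP}.

\paragraph{Support recovery.}
The lower bounds of \cite{LLZY} use Bernoulli priors, as in \cite{BNST}, and must correct for the prior mass outside the parameter class. We use a prior with one signal per block, which was applied to Hamming risk in \cite[Section 2.1]{BMNT}. Our change of measure is the standard R\'enyi divergence bound for testing; see \cite{VJ}. Recently, Zhang, Liu and Yang \cite{ZLY} proved selection consistency under double sparsity for a different estimator, the minimizer of an information criterion. We know of no proof of the exact recovery theorem for DSIHT other than that of \cite{LLZY}.

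That proof treats the two stages separately, and within each stage it distinguishes several kinds of selection error. This raises a question:
\begin{quote}
Can a single argument handle elements and groups, false and missed variables, and both stages?
\end{quote}

\subsection{Main contribution}
We give such an argument. Table \ref{tab} shows what it replaces.
\begin{enumerate}
\item One discrepancy $D(T,S)$ between supports measures false discoveries. With its arguments exchanged, it measures omissions. The same inequality in terms of $D$ applies to the signal and to every iterate.
\item Both stages are centered at the oracle estimator, so one induction covers the whole run. In the second stage, we bound the selection errors by the new estimation error and absorb them into the left-hand side. The original proof bounds them by the old error, which requires tracking how each threshold can be crossed.
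\item All lower bounds come from one testing problem whose prior lies inside the parameter class.
\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Proof in \cite{LLZY} & This paper\\
\midrule
Sparsity of the iterates & Two inductions, each split by type of group & One induction (Step 1)\\
Contraction & Lemmas 3--7 and a within-group estimate & Inequalities \eqref{eq:false} and \eqref{eq:missed}\\
Necessity & Lemmas 1, 8, 9, Theorem 4, tail estimates & Lemma \ref{lem:block}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section \ref{sec:up} states the sufficiency results and compares their hypotheses with the original ones. Section \ref{sec:low} states the lower bounds, and Section \ref{sec:con} concludes. Appendices \ref{app:up}--\ref{app:aux} contain complete proofs, which invoke no result from the cited papers.

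\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[N]=\{1,\dots,N\}$. For a set $T$ of coordinates, $G(T)$ is the set of groups that meet $T$, and $X_T$ is the corresponding submatrix. The vector $v_T$ agrees with $v$ on $T$ and is zero elsewhere. The letter $C$ without a subscript denotes an absolute constant. Since $L-\Delta=(\log s)/s_0+\log k$,
\begin{equation}\label{eq:LD}
1\le\Delta\le L\le\Delta+2\log k .
\end{equation}

\begin{definition}[DSRIP condition]
The matrix $X$ satisfies $\mathrm{DSRIP}(s',s_0',\delta)$ if $\|I-X_U^\top X_U/n\|\le\delta$ whenever $|G(U)|\le s'$ and $|U|\le s's_0'$.
\end{definition}

\begin{definition}[Strong vectors]
A vector is $\lambda$-strong if each nonzero entry has absolute value at least $\lambda$ and each nonzero group has norm at least $\sqrt{s_0}\lambda$.
\end{definition}

\section{The two-stage algorithm and its oracle properties}\label{sec:up}
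\subsection{The algorithm}
The operator $\mathcal T_\lambda$ first deletes the entries of absolute value less than $\lambda$. It then deletes the groups whose remaining norm is less than $\sqrt{s_0}\lambda$. Its output is therefore $\lambda$-strong. A step with threshold $\lambda$ maps $\beta$ to
\[
\beta^+=\mathcal T_\lambda(h),\qquad h=\beta+X^\top(Y-X\beta)/n .
\]
Fix $0<\delta<\kappa<1$. The tuning parameters of \cite{LLZY} are
\begin{align*}
C_\lambda&=\sqrt{40}\,\frac{\kappa+(\sqrt3-1)\delta}{\kappa-\delta},&
\lambda_{(0)}&=\frac{\|X^\top Y/n\|_\infty+\tau\sqrt{10\log p}}{\sqrt2\,\kappa},\\
\lambda_{(\infty)}&=C_\lambda\tau\sqrt\Delta,&
\mu&=\max\Bigg\{\frac{\kappa C_\lambda}{\delta},\sqrt{40+\frac{120\delta^2}{(1-\delta)^2}}\Bigg\}\,\tau\sqrt L .
\end{align*}
The first stage starts from $0$ and uses the thresholds $\max\{\kappa^t\lambda_{(0)},\lambda_{(\infty)}\}$ for $0\le t\le\lceil\log(\lambda_{(\infty)}/\lambda_{(0)})/\log\kappa\rceil$. Call its output $\tilde\beta^0$. The second stage continues with the fixed threshold $\mu$ and produces $\tilde\beta^1,\tilde\beta^2,\dots$

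\subsection{Convergence and exact recovery}
Let $S=\supp\beta^*$, and let $b$ be the oracle estimator, that is, the least squares fit supported on $S$. Set
\[
A_0=\frac{8\delta^2}{(\kappa-\delta)^2},\qquad A=\max\{1,A_0\},\qquad \rho=\frac{6\delta}{1+5\delta}<1 .
\]

\begin{proposition}[Convergence to the oracle estimator]\label{prop}
Suppose that $X$ satisfies $\mathrm{DSRIP}\big((1+2A)s,\frac{1+4A}{1+2A}s_0,\delta\big)$ and that $\beta^*\in\Theta(s,s_0)$ is $\frac{2\mu}{1-\delta}$-strong. With probability at least $1-Ce^{-L}$,
\[
\|\tilde\beta^t-b\|\le\rho^t\|\tilde\beta^0-b\|\le\rho^t\sqrt{2Ak}\,\mu/\delta\qquad\text{for all }t\ge0 .
\]
\end{proposition}

\begin{theorem}[Exact support recovery]\label{thm:up}
Under the assumptions of Proposition \ref{prop}, there is a constant $C_{\delta,\kappa}$ such that the following hold simultaneously for all $t\ge C_{\delta,\kappa}\log(ekL)$. With probability at least $1-Ce^{-L}$, we have $\supp\tilde\beta^t=S$, so that elements and groups are both recovered exactly. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon-Ce^{-L}$, we also have
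\[
\|\tilde\beta^t-\beta^*\|\le\sqrt{\frac{3\sigma^2}{1-\delta}}\Bigg(\sqrt{\frac{ss_0}{n}}+\sqrt{\frac{\log(1/\epsilon)}{n}}\Bigg).
\]
If $k\Delta=O(n)$, the required number of iterations is $O(\log n)$ for fixed $\delta$ and $\kappa$.
\end{theorem}

\begin{remark}[Comparison of constants]
In \cite{LLZY} the signal is assumed to be $\big(2+\frac{\sqrt6\delta}{1-\delta}\big)\mu$-strong. This implies our assumption, because $\frac2{1-\delta}=2+\frac{2\delta}{1-\delta}$. The failure probability there is $O(e^{-L/3})$. The contraction factor there is $\sqrt{5/6}+(1-\sqrt{5/6})\delta$, which is at least $(5+\delta)/6\ge\rho$.
\end{remark}

\begin{remark}[The range of $\kappa$]\label{rem:A}
The statements in \cite{LLZY} are printed with $A_0$ in place of $A$. Their proof, in Appendix A.5, assumes $\kappa<(1+2\sqrt2)\delta$, which means $A_0>1$. On that whole range, our design condition is identical to theirs.

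Outside that range the printed statement can fail. Take $A_0<1/2$, $s=s_0=1$, $m=2$, $d=n$ and $X=\sqrt n\,[I_n,I_n]$. The printed DSRIP condition involves one group at a time, so it holds. A large coefficient in the first position of either group gives the same law of $Y$. Hence every method fails with probability at least $1/2$ for one of these two signals, although $L\to\infty$ and $k\Delta=O(\log n)$. Taking the maximum with $1$ repairs the statement for every $\kappa\in(\delta,1)$. Remark \ref{rem:small} gives conditions under which the maximum can be dropped.
\end{remark}

\section{Minimax lower bounds for support recovery}\label{sec:low}
Let $\Theta_e(a)$ consist of the vectors in $\Theta(s,s_0)$ whose nonzero entries have absolute value at least $a$. Let $\Theta_g(g)$ consist of those whose nonzero groups have norm at least $g$. The element-wise and group-wise minimax Hamming risks of a class $\Theta$ are
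\[
\mathcal R_e(\Theta)=\inf_{\hat S}\sup_{\beta^*\in\Theta}\mathbf E\,|\hat S\mathbin\triangle S|,\qquad
\mathcal R_g(\Theta)=\inf_{\hat G}\sup_{\beta^*\in\Theta}\mathbf E\,|\hat G\mathbin\triangle G(S)|,
\]
where $\hat S$ and $\hat G$ range over all data-dependent sets of coordinates and of groups.

\begin{theorem}[Necessity of both signal conditions]\label{thm:low}
Let $\xi\sim N(0,I_n)$, $2s\le m$ and $2s_0\le d$, and let $X$ satisfy $\mathrm{DSRIP}(s,s_0,\delta)$. Suppose that
\begin{equation}\label{eq:weak}
0<a^2\le\frac{\sigma^2}{10n}\left(\frac{\log(m-s)}{s_0(1+\delta)}+\log(sd-ss_0)\right),\qquad a>0.
\end{equation}
Then, for each of the classes $\Theta=\Theta_e(a)$ and $\Theta=\Theta_g(\sqrt{s_0}\,a)$,
\[
\mathcal R_e(\Theta)\ge\frac{(ss_0)^{4/5}}{10}\qquad\text{or}\qquad\mathcal R_g(\Theta)\ge\frac{s^{4/5}}{10}.
\]
\end{theorem}

This contains Theorems 5 and 6 of \cite{LLZY}. It removes their lower bounds on $s$ and $ss_0$, and it improves the group risk from $s^{7/10}/20$. For $\Theta_g$, it also improves the element risk from $(ss_0)^{4/5}/100$, removes the restriction $s\le0.061s_0^{-1/6}e^{0.1563s_0}$, and removes a factor $1/20$ from the signal condition.

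\section{Conclusion and discussion}\label{sec:con}
The two signal conditions say that $\beta^*$ has the property which $\mathcal T_\lambda$ enforces on its output. This is why false and missed variables can be treated symmetrically. Our concern has been the exact recovery theorem and its converse. The other results of \cite{LLZY}, namely estimation without signal conditions, asymptotic normality and the intermediate Bayes bound (their Theorems 1, 3 and 4), are neither used nor reproved here.

\appendix
\section{Proof of sufficiency}\label{app:up}
\subsection{Preliminaries}
For sets $T,V$ of coordinates, define
\[
D(T,V)=\max\big\{|T\setminus V|,\ s_0\,|G(T)\setminus G(V)|\big\}.
\]
Let $q=\lfloor As+1/2\rfloor$ and $K=qs_0$. Then
\begin{equation}\label{eq:q}
q\ge s,\qquad q\le 2q-1\le2As\le3q .
\end{equation}

\begin{lemma}\label{lem:op}
Let $T=\supp\mathcal T_\lambda(h)$, where $h\in\mathbb R^p$ and $\lambda>0$.
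\begin{enumerate}
\item[(a)] If $v$ is $\lambda$-strong with support $U$, then $\|v_{U\setminus V}\|^2\ge\lambda^2D(U,V)$ for every $V$.
\item[(b)] $\|h_{S\setminus T}\|^2\le2\lambda^2D(S,T)\le 2k\lambda^2$.
\item[(c)] If $D(T,S)\ge K$, then some $F\subseteq T\setminus S$ has $D(F,S)\le K$ and $\|h_F\|^2\ge K\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Sum over the entries of $U\setminus V$, or over the groups in $G(U)\setminus G(V)$.

(b) The entries of $h_{S\setminus T}$ smaller than $\lambda$ in absolute value contribute at most $\lambda^2|S\setminus T|$. The others lie in deleted groups, which belong to $G(S)\setminus G(T)$. They contribute less than $s_0\lambda^2$ per group.

(c) If $T$ meets at least $q$ groups outside $G(S)$, let $F$ be its part in $q$ of them. Otherwise let $F=T\setminus S$, which then has at least $K$ elements. In both cases $\|h_F\|^2\ge K\lambda^2$. If $|F|>K$, keep only $K$ of its elements. The bound persists, since each contributes at least $\lambda^2$.
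\end{proof}

Let $z=X^\top(Y-Xb)/n$. The normal equations give $z_S=0$. Put
\[
x=\frac\delta\kappa,\qquad \gamma=\frac{x}{1-x}\sqrt{\frac{2k}K},\qquad
\alpha=x\Big(1+\sqrt{2k/K}\Big)=1-(1-x)(1-\gamma).
\]
By \eqref{eq:q}, $\gamma^2=A_0s/(4q)\le3/8$, so $\gamma\le\alpha<1$. The next lemma is a union bound, proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:noise}
With probability at least $1-Ce^{-L}$, we have $\|b-\beta^*\|_\infty\le\mu/4$, and every $V$ with $D(V,S)\le K$ satisfies
\[
\|z_V\|<(1-\alpha)\sqrt K\,\lambda_{(\infty)},\qquad
\|z_V\|\le\frac{1-\delta}{3}\,\mu\sqrt{D(V,S)} .
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop}}
Work on the event of Lemma \ref{lem:noise}. Consider a step $\beta\mapsto\beta^+$ of either stage, with threshold $\lambda$. Write $T=\supp\beta^+$ and $u=(I-X^\top X/n)(\beta-b)$. Then $h=b+z+u$ and $\beta^+=h_T$, so
\begin{equation}\label{eq:id}
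\beta^+-b=u_{S\cup T}+z_{T\setminus S}-h_{S\setminus T}.
\end{equation}

\paragraph{Step 1 (An invariant for the whole run).}
We claim that, before every step,
\begin{equation}\label{eq:inv}
D(\supp\beta,S)<K,\qquad \delta\|\beta-b\|\le\alpha\sqrt K\,\lambda .
\end{equation}
Note that $\mu\ge\lambda_{(\infty)}$. Thus the first threshold is at least $\lambda_{(0)}$, all thresholds are at least $\lambda_{(\infty)}$, and each is at least $\kappa$ times its predecessor.

Initially $\beta=0$. The normal equations and DSRIP give $(1-\delta)\|b\|\le\sqrt k\,\|X^\top Y/n\|_\infty\le\sqrt{2k}\,\lambda_{(0)}$. Hence $\delta\|b\|\le\gamma\sqrt K\lambda_{(0)}$, and \eqref{eq:inv} holds.

Now assume \eqref{eq:inv}, and let $D(V,S)\le K$. The set $S\cup V\cup\supp\beta$ meets at most $s+2q-1\le(1+2A)s$ groups and has at most $k+2K\le(1+4A)k$ elements. By DSRIP, and then by Lemma \ref{lem:noise},
\begin{equation}\label{eq:rip}
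\|u_{S\cup V}\|\le\delta\|\beta-b\|,\qquad \|u_{S\cup V}\|+\|z_V\|<\sqrt K\,\lambda .
\end{equation}
Since $h=u+z$ outside $S$, the set $F$ of Lemma \ref{lem:op}(c) cannot exist. Therefore $D(T,S)<K$, and \eqref{eq:rip} applies to $V=T$. Together with \eqref{eq:id} and Lemma \ref{lem:op}(b), it gives
\[
\delta\|\beta^+-b\|\le\delta\big(\sqrt K+\sqrt{2k}\big)\lambda=\alpha\sqrt K\,\kappa\lambda .
\]
This proves \eqref{eq:inv} for the next step. In particular, $\|\tilde\beta^0-b\|\le\sqrt{2Ak}\,\mu/\delta$.

\paragraph{Step 2 (Contraction).}
Let $\lambda=\mu$ and $\theta=\frac56(1-\delta)$. Lemma \ref{lem:noise} and Lemma \ref{lem:op}(a), applied to $\beta^+$, give
\begin{equation}\label{eq:false}
\|z_{T\setminus S}\|\le\theta\mu\sqrt{D(T,S)}\le\theta\,\|\beta^+_{T\setminus S}\| .
\end{equation}
The same two lemmas, with Lemma \ref{lem:op}(a) now applied to $\beta^*$, give
\[
\|b_{S\setminus T}\|\ge\|\beta^*_{S\setminus T}\|-\frac\mu4\sqrt{|S\setminus T|}\ge\frac{7\mu}{4(1-\delta)}\sqrt{D(S,T)} .
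\]
Since $4\sqrt2/7<5/6$, Lemma \ref{lem:op}(b) yields
\begin{equation}\label{eq:missed}
\|h_{S\setminus T}\|\le\theta\,\|b_{S\setminus T}\| .
\end{equation}
The vectors $\beta^+_{T\setminus S}$ and $-b_{S\setminus T}$ are restrictions of $\beta^+-b$ to disjoint sets. Hence $\|z_{T\setminus S}-h_{S\setminus T}\|\le\theta\|\beta^+-b\|$. By \eqref{eq:id} and \eqref{eq:rip},
\[
\|\beta^+-b\|\le\delta\|\beta-b\|+\theta\|\beta^+-b\| .
\]
As $\delta/(1-\theta)=\rho$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:up}}
Stay on the event of Lemma \ref{lem:noise}. The ratio $\mu/(\tau\sqrt L)$ depends only on $\delta$ and $\kappa$. By Proposition \ref{prop}, we can therefore choose $C_{\delta,\kappa}\ge1$ so that $\|\tilde\beta^t-b\|\le\tau/4<\mu$ for all $t\ge C_{\delta,\kappa}\log(ekL)$. The nonzero entries of $\tilde\beta^t$, and the entries of $b$ on $S$, all have absolute value at least $\mu$. Hence $\supp\tilde\beta^t=S$.

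The map $\xi\mapsto b-\beta^*$ is given on $S$ by $\sigma(X_S^\top X_S)^{-1}X_S^\top$, which has norm at most $\tau/\sqrt{1-\delta}$. Apply Lemma \ref{lem:quad} below with $y=k\log2+\log(1/\epsilon)$. With probability at least $1-\epsilon$,
\[
\|b-\beta^*\|\le\frac{\tau}{\sqrt{1-\delta}}\Big(\sqrt{2k}+\sqrt{3\log(1/\epsilon)}\Big).
\]
Adding $\tau/4$ and using $\sqrt2+1/4<\sqrt3$ gives the error bound. Finally, \eqref{eq:LD} gives $kL\le3(k\Delta)^2$, which proves the last assertion. \qed

\section{Proof of necessity}\label{app:low}
\begin{lemma}\label{lem:block}
Let $R\ge1$ and $N\ge2$. For $r\in[R]$ and $i\in[N]$, let $v_{r,i}\in\mathbb R^n$ satisfy $\|v_{r,i}\|^2\le\frac15\log(RN)$. Let $\omega$ be uniform on $[N]^R$ and independent of $\xi\sim N(0,I_n)$. Every estimator $\hat\omega\in[N]^R$ based on $\sum_rv_{r,\omega_r}+\xi$ satisfies
\[
\sum_{r=1}^R\mathbf P(\hat\omega_r\ne\omega_r)\ge R^{4/5}/10 .
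\]
\end{lemma}
\begin{proof}
Fix $r$, condition on the other coordinates of $\omega$, and subtract their contribution. The observation has law $P_i=N(v_{r,i},I_n)$ when $\omega_r=i$. Let $P_0=N(0,I_n)$. Then
\[
\int(dP_i/dP_0)^{3/2}\,dP_0=\int(dP_0/dP_i)^{3/2}\,dP_i=e^{3\|v_{r,i}\|^2/8}\le\sqrt w,\qquad w:=(RN)^{1/6}.
\]
H\"older's inequality gives $P_i(E)^3\le wP_0(E)$ and $P_0(E)^3\le wP_i(E)$ for every event $E$.

The events $E_i=\{\hat\omega_r=i\}$ partition the sample space, and the conditional error probability is $\pi=N^{-1}\sum_iP_i(E_i^c)$. Apply the first inequality to $E_i$ and the second to $E_i^c$, and average over $i$. By convexity of the cube,
\[
(1-\pi)^3\le\frac wN=\frac R{w^5},\qquad \frac18\le\Big(1-\frac1N\Big)^3\le w\pi .
\]
Hence $(1-\pi)^3\le R(8\pi)^5$. If $\pi<R^{-1/5}/10$, this would give $0.9^3<0.8^5$, which is false. Average over the conditioning and sum over $r$.
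\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Both constructions below produce vectors with $s$ nonzero groups, each having exactly $s_0$ nonzero entries, all equal to $a$. Such vectors lie in $\Theta_e(a)\cap\Theta_g(\sqrt{s_0}\,a)$. By \eqref{eq:weak}, one of two cases holds.

\emph{Case 1: $a^2/\tau^2\le\frac15\log(sd-k)$.} In each of the first $s$ groups, take $s_0$ disjoint blocks of $N=\lfloor d/s_0\rfloor$ coordinates. There are $R=k$ blocks, and $RN\ge sd-k$. Put the value $a$ at the $\omega_r$-th coordinate of block $r$. Its contribution $v_{r,\omega_r}$ to $Y/\sigma$ has squared norm $a^2/\tau^2$.

\emph{Case 2: $(1+\delta)s_0a^2/\tau^2\le\frac15\log(m-s)$.} Take $R=s$ disjoint blocks of $N=\lfloor m/s\rfloor$ groups, so that $RN\ge m-s$. Put the value $a$ at the first $s_0$ coordinates of the $\omega_r$-th group of block $r$. By DSRIP, its contribution to $Y/\sigma$ has squared norm at most $(1+\delta)s_0a^2/\tau^2$.

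Take any selector, of coordinates in Case 1 and of groups in Case 2. Let $\hat\omega_r$ be the position of the first selected member of block $r$, or $1$ if there is none. The Hamming loss is at least the number of $r$ with $\hat\omega_r\ne\omega_r$. Lemma \ref{lem:block} bounds the average risk, and hence the maximal risk, from below by $R^{4/5}/10$.
\end{proof}

\section{Auxiliary lemmas for the noise}\label{app:aux}
The following standard bound uses the Gaussian linearization found, for example, in \cite{HKZ}.

\begin{lemma}\label{lem:quad}
If $M\in\mathbb R^{r\times n}$ and $\|M\|\le\nu$ with $\nu>0$, then $\mathbf P\big(\|M\xi\|^2\ge\frac83\nu^2y\big)\le2^re^{-y}$.
\end{lemma}
\begin{proof}
Rescale to $\nu=1$, and let $\zeta\sim N(0,I_r)$ be independent of $\xi$. Then
\[
\mathbf Ee^{3\|M\xi\|^2/8}=\mathbf Ee^{\sqrt{3/4}\,\langle M^\top\zeta,\xi\rangle}\le\mathbf Ee^{3\|\zeta\|^2/8}=2^r .
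\]
Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
\emph{Counting.} Since $z_S=0$, it suffices to consider $V\subseteq S^c$. If $c\ge1$, a set of size at most $cr$ has at most $c^r(1+1/c)^{cr}\le(ec)^r$ subsets of size at most $r$. To choose $V$ with $D(V,S)\le r$, choose at most $j=\lfloor r/s_0\rfloor$ groups outside $G(S)$, and then at most $r$ of the at most $(s+j)d$ available coordinates. The number $N_r$ of choices therefore satisfies
\[
N_r\le(em)^j(2esd)^r\le(2e^L)^r,\qquad
N_K\le\Big(\frac{em}s\Big)^q\Big(\frac{2ed}{s_0}\Big)^K=(2e^\Delta)^K ,
\]
where the second bound uses $q\ge s$.

\emph{Union bound.} Let $P$ be the orthogonal projection onto the span of $X_S$, so that $z=\frac\sigma nX^\top(I-P)\xi$. If $D(V,S)\le K$, DSRIP shows that $\xi\mapsto z_V$ has norm at most $\tau\sqrt{1+\delta}$. Likewise, each of the at most $k$ entries of $b-\beta^*$ on $S$ is a linear form in $\xi$ of norm at most $\tau/\sqrt{1-\delta}$. Apply Lemma \ref{lem:quad} with $y=\frac52K\Delta$, $y=\frac52LD(V,S)$ and $y=\frac52L$, respectively. We obtain, for all such $V$,
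\begin{equation}\label{eq:three}
\|z_V\|^2<\tfrac{20}3(1+\delta)\tau^2K\Delta,\qquad
\|z_V\|^2\le\tfrac{40}3\tau^2LD(V,S),\qquad
\|b-\beta^*\|_\infty^2\le\frac{20\tau^2L}{3(1-\delta)},
\end{equation}
except with probability
\[
(4e^{-3\Delta/2})^K+\sum_{r\ge1}(4e^{-3L/2})^r+2ke^{-5L/2}\le0.9^ke^{1-\Delta}+42e^{-L}\le Ce^{-L}.
\]
Here we used $4e^{-3/2}<0.9$, $k\le K$, $k\le e^L$ and \eqref{eq:LD}.

\emph{Constants.} Put $f=1+(\sqrt3-1)x$, so that $C_\lambda=\sqrt{40}f/(1-x)$. Since $f/x\ge\sqrt3$ and $x>\delta$, we have $\mu^2\ge120\tau^2L/(1-\delta)^2$. The last two bounds in \eqref{eq:three} now give the two claims involving $\mu$. Next, $(1-\alpha)\lambda_{(\infty)}=\sqrt{40}(1-\gamma)f\tau\sqrt\Delta$, so the remaining claim follows from
\begin{equation}\label{eq:budget}
40(1-\gamma)^2f^2\ge\tfrac{20}3(1+x).
\end{equation}
If $x\ge1/4$, then $f^2\ge\frac{10}9(1+x)$, and $\gamma^2\le3/8$ gives $40(1-\gamma)^2>6$. If $x<1/4$, then $A=1$, $q=s$ and $\gamma\le1/2$, while $f^2\ge1+x$. Thus \eqref{eq:budget} holds in both cases.
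\end{proof}

\begin{remark}[Dropping the maximum in $A$]\label{rem:small}
Let $A_0<1$. Proposition \ref{prop} and Theorem \ref{thm:up} remain true with $A=A_0$ if $A_0s\ge2$ and $\Delta\ge4\log(3/A_0)$. Indeed, now $2\le q\le s$ and $A_0s\le5q/4$. Only \eqref{eq:budget} and the first term of the union bound need to be checked again.

First, $\gamma^2\le5/16$, so $40(1-\gamma)^2>7$ and \eqref{eq:budget} holds. Second, the bound on $N_K$ gains a factor of at most $(s/q)^{2K}$, and $4(s/q)^2\le e^{\Delta/2}$. The first term is thus at most $e^{-K\Delta}$. This is at most $e^{-L}$, because $L\le\frac32\Delta+2\log K\le K\Delta$ for $K\ge2$ and $\Delta\ge4$. The remaining cases with $A_0<1$ include the counterexample of Remark \ref{rem:A}, and for them we claim the results only with $A=1$.
\end{remark}

\end{document}
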